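# Schnorr and Kurtz randomness for an arbitrary finite probability space: how far the notion of ensemble can be weakened

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadaki models repeated trials described by a finite probability space $P$, which need not be computable, by sequences that pass all Martin-Löf tests having no access to $P$. We study what happens when these tests are replaced by Schnorr tests or Kurtz tests.

For every $P$, Schnorr $P$-randomness in Tadaki's sense equals Schnorr randomness relative to $P$. Hence every Schnorr $P$-random sequence satisfies an effective law of large numbers and computes $P$, which answers a question of Kjos-Hanssen from 2010.

Four examples mark the limits of this improvement. For Kurtz randomness, the corresponding equality holds only for computable $P$. The other three concern an arbitrary $P$ with no outcome of probability one. Closure under a computable selection function always fails. Tests whose level is constant near $P$ characterize Rute's uniform Schnorr randomness, and they suffice for Schnorr $P$-randomness exactly when $P$ has hyperimmune-free degree. Finally, an arbitrarily small departure from identical distribution can make all oracle-free Schnorr tests trivial.

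## 1 Introduction

Nothing guarantees that the bias of a physical coin is a computable real. Accordingly, Tadaki [12] develops an operational account of probability for an arbitrary finite probability space $P$. Its basic object is the *ensemble*, an infinite sequence that passes every Martin-Löf test for the Bernoulli measure $\lambda_P$. The tests are ordinary algorithms and cannot consult $P$.

In [12, Section 5.5] he asks whether a weaker notion of randomness would serve, and formulates two candidates. He rules out Kurtz $P$-randomness by a counterexample to the law of large numbers. He sets aside Schnorr $P$-randomness on an informal ground: its tests must have computable measure, although the measure itself is noncomputable.

There is a real difficulty here. For a coin with noncomputable bias $p$, the probability of an event involving finitely many tosses is a rational polynomial in $p$. If its value is computable, the polynomial is constant, and the event is empty or certain. It is therefore unclear how much Schnorr $P$-tests can detect.

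> **Question**: Which sequences are Schnorr $P$-random when $P$ is noncomputable, and how much of the theory of ensembles holds for them?

We identify these sequences for every $P$, and then construct examples showing where the theory stops.

### 1.1 Historical background

Tests without access to the measure are called *blind* or *Hippocratic*. Kjos-Hanssen [5] proved that, for Bernoulli measures, blind Martin-Löf randomness agrees with Martin-Löf randomness relative to the bias. His method is to estimate the bias from the sequence and run the test on the estimate. Bienvenu, Gács, Hoyrup, Rojas, and Shen [1] extended the theorem to other classes of measures. Kjos-Hanssen, Taveneaux, and Thapen [6] showed that it fails for computable randomness and for stochasticity.

The method of [5] bounds the measure of the resulting test but does not make that measure computable. Kjos-Hanssen asked whether a sequence passing all blind tests of computable measure must even compute the bias [5, Question 6.3]. These tests are Tadaki's Schnorr $P$-tests. Tadaki later proved an effective law of large numbers for Schnorr $P$-random sequences when $P$ is computable [13].

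Rute [11] introduced uniform Schnorr randomness for noncomputable measures, building on the uniform relativization of Franklin and Stephan [4] and Miyabe and Rute [8]. Here the test receives the measure as an input. Uniform and ordinary relativization are known to differ for some oracles [8, 15]. Rute asks what the proper definition of a blind Schnorr test is, and to what extent the candidates are equivalent [11, Section 12].

### 1.2 Contribution of the paper

Call $P$ *nondegenerate* if no outcome has probability one.

Theorem 5 states that, for every $P$, Schnorr $P$-randomness is Schnorr randomness relative to $P$. For nondegenerate $P$, blind tests whose $n$th level has measure exactly $2^{-n-1}$ are enough. We use the estimation method of [5]. The new step is to make the test compensate exactly for its own estimation errors, by means of the recursion theorem.

As a consequence, the answer to Kjos-Hanssen's question is yes. Tadaki's effective law of large numbers and his closure under shuffling, conditioning, and random variables hold for Schnorr $P$-randomness with arbitrary $P$ (Corollary 9).

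The limits are as follows.

- For nondegenerate $P$, blind tests that keep their exact level on a neighborhood of $P$ characterize Rute's notion (Theorem 10). This notion agrees with Tadaki's if and only if $P$ is hyperimmune-free (Theorem 11).
- For every nondegenerate $P$, Tadaki's theorem on selection functions fails for Schnorr $P$-randomness, even for a total computable selection function (Theorem 13).
- For Kurtz randomness, the analogue of Theorem 5 holds if and only if $P$ is computable (Theorem 14).
- For every nondegenerate $P$, there are product measures arbitrarily close to $\lambda_P$ whose blind Schnorr tests reject no sequence in the support (Theorem 15).

### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 proves the characterization of Schnorr $P$-randomness and derives its consequences. Sections 4–7 treat the four limits in the order above, and Section 8 concludes.

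## 2 Preliminaries

### 2.1 Basic notation and definitions

Let $\Omega$ be a finite nonempty alphabet with a fixed linear order. We write $\Omega^*$ and $\Omega^\infty$ for the sets of finite and infinite sequences. The prefix of $\alpha$ of length $n$ is $\alpha{\restriction}n$, and $[\sigma]$ is the set of infinite extensions of $\sigma$.

The set $\mathbb P(\Omega)$ of finite probability spaces on $\Omega$ is a simplex in $\mathbb R^\Omega$, which carries the maximum norm $\|\cdot\|$. The *support* of $P$ is $\{a\mid P(a)>0\}$. A *box* is an open ball in $\mathbb R^\Omega$ with rational center and positive rational radius.

Let $\phi$ be the vector of relative frequencies of the symbols on a fixed set of $n$ positions. Chebyshev's inequality, summed over the symbols, gives
$$\lambda_Q(\|\phi-Q\|\ge\eta)\le \frac1{n\eta^2}\qquad(Q\in\mathbb P(\Omega),\ \eta>0).\tag{1}$$

### 2.2 Computability

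We say *$P$-computable*, or *relative to $P$*, for computations with the oracle
$$A_P=\{(a,r)\in\Omega\times\mathbb Q\mid r<P(a)\}.$$
Only finitely many pairs $(a,r)$ satisfy $r=P(a)$. Once $P$ is fixed, we build these pairs into our algorithms. It is then decidable relative to $P$ whether a given box contains $P$.

An oracle computation can be *run on a box* $J$, with no oracle, as follows. A query $(a,r)$ with $r=P(a)$ is answered no. Any other query is answered yes if $r<Q(a)$ for all $Q\in J$, and no if $r>Q(a)$ for all $Q\in J$. If neither holds, the computation is abandoned.

When $P\in J$, all answers given are correct. Moreover, each halting computation with oracle $A_P$ is reproduced on every sufficiently small box containing $P$.

We call $P$ *hyperimmune-free* if every $P$-computable function $\mathbb N^+\to\mathbb N^+$ is bounded by a computable function, and *hyperimmune* otherwise. When $\#\Omega\ge2$, noncomputable hyperimmune-free $P$ exist, but almost every $P$ is hyperimmune; see [3].

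A subset of $\mathbb P(\Omega)$ is *effectively open* if it is the trace of an r.e. union of boxes. A function $u$ is *upper semicomputable* if $\{Q\mid u(Q)<r\}$ is effectively open uniformly in $r\in\mathbb Q$.

We use the standard consequences of effective compactness for rational polytopes, $\Omega^\infty$, and their products. Computable functions on these spaces have uniformly computable extrema and moduli of continuity, and the element of an effectively closed singleton is computable.

### 2.3 Algorithmic randomness

A *test* is a uniformly effectively open sequence $(C_n)_{n\ge1}$ of subsets of $\Omega^\infty$. No oracle is allowed unless one is mentioned. A sequence *passes* the test if it lies outside $\bigcap_nC_n$.

**Definition 1** (Tadaki [12, Section 5.5]). A *Schnorr $P$-test* is a test such that $\lambda_P(C_n)<2^{-n}$ and $\lambda_P(C_n)$ is computable uniformly in $n$. A sequence is *Schnorr $P$-random* if it passes all Schnorr $P$-tests. It is *Kurtz $P$-random* if it belongs to no effectively closed $\lambda_P$-null set.

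The versions *relative to $P$* allow the oracle $A_P$ both in enumerating the sets and in computing their measures.

**Definition 2.** A test is *exact at $Q$* if $\lambda_Q(C_n)=2^{-n-1}$ for all $n$. It is *locally similar at $P$* if it is exact at every $Q\in\mathbb P(\Omega)$ in some box containing $P$.

The word "similar" is borrowed from Neyman and Pearson [9]. We also need a form of the total Solovay tests of Downey and Griffiths [2].

**Definition 3.** A *$P$-cover* is a sequence $(U_k)_{k\ge1}$ of clopen sets with $\lambda_P(U_k)\le2^{-k}$. It is *computable* (or *$P$-computable*) if a finite generating set for $U_k$ is so computable from $k$. A sequence of sets *captures* $\alpha$ if infinitely many of them contain $\alpha$.

**Lemma 4.** *(i) A sequence is Schnorr $P$-random relative to $P$ if and only if no $P$-computable $P$-cover captures it.*

*(ii) A sequence that fails a test locally similar at $P$ is captured by a computable $P$-cover.*

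*Proof.* Part (i) is standard, but we need its proof for (ii). A $P$-computable cover $(U_k)$ gives the relative Schnorr test $\bigcup_{k\ge n+2}U_k$.

Conversely, given a relative Schnorr test $(C_n)$, compute from $A_P$ clopen sets $\emptyset=C_{n,0}\subset C_{n,1}\subset\cdots$ with union $C_n$ and $\lambda_P(C_n\setminus C_{n,j})\le2^{-n-j}$. The sets
$$U'_m=\bigcup_{n=1}^m(C_{n,m-n+1}\setminus C_{n,m-n})$$
have measure at most $m2^{-m}$ and capture every element of $\bigcap_nC_n$. Take $U_k=U'_{2k+4}\cup U'_{2k+5}$.

For (ii), choose a rational polytope in $\mathbb P(\Omega)$ that contains $P$ and on which the test is exact. As $C_n$ is enumerated, the $\lambda_Q$-measures of its finite parts are polynomials increasing to $2^{-n-1}$ on this polytope. The convergence is uniform by Dini's theorem. We can therefore find the sets $C_{n,j}$ without an oracle, by computing minima. ∎

## 3 Schnorr $P$-randomness

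The following theorem identifies Tadaki's notion.

**Theorem 5.** *For every $P\in\mathbb P(\Omega)$ and $\alpha\in\Omega^\infty$, conditions (i) and (ii) below are equivalent. If $P$ is nondegenerate, they are also equivalent to (iii).*

*(i) $\alpha$ is Schnorr $P$-random relative to $P$.*

*(ii) $\alpha$ is Schnorr $P$-random.*

*(iii) $\alpha$ passes every test that is exact at $P$.*

Its proof rests on two lemmas. The first concerns the estimation of $P$, and the second constructs exact tests.

### 3.1 Estimation of the probability space

For $s\ge1$, let $\phi_s(\alpha)$ be the frequency vector of $\alpha{\restriction}8^s$. Let $J_s(\alpha)$ be the box with center $\phi_s(\alpha)$ and radius $2^{-s+3}$, and put
$$G_s^Q=\{\alpha\mid Q\in J_s(\alpha)\}.$$
By (1),
$$\lambda_Q(\Omega^\infty\setminus G_s^Q)\le2^{-s-6}.\tag{2}$$
We say that $\alpha$ *fits* $Q$ if $\alpha\in G_s^Q$ for all large $s$. By the Borel–Cantelli lemma, $\lambda_Q$-almost every sequence fits $Q$. The next lemma adapts the argument of [5, Section 5].

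**Lemma 6.** *If $\alpha$ does not fit $P$, then $\alpha$ is captured by a computable sequence of clopen sets that is a $Q$-cover for every $Q\in\mathbb P(\Omega)$ in some box containing $P$.*

*Proof.* Let $K_s=\{\beta\mid\|\phi_s(\beta)-\phi_{s+1}(\beta)\|>2^{-s+1}\}$. For $\beta\in K_s$ and any $Q$, one of these two vectors is at distance at least $2^{-s}$ from $Q$. Hence (1) gives $\lambda_Q(K_s)\le2^{-s+1}$. If $(K_s)$ captures $\alpha$, take $U_k=K_{k+1}$.

Otherwise $\phi_s(\alpha)$ converges to some $R$, and $\|\phi_s(\alpha)-R\|\le2^{-s+2}$ for large $s$. Then $\alpha$ fits $R$, so $R\ne P$. Choose a box $J\ni P$ and a rational $\eta$ with $0<\eta<\operatorname{dist}(R,J)$. The set
$$K'_s=\{\beta\mid\operatorname{dist}(\phi_s(\beta),J)\ge\eta\}$$
contains $\alpha$ for large $s$, and $\lambda_Q(K'_s)\le8^{-s}\eta^{-2}$ for $Q\in J\cap\mathbb P(\Omega)$. Take $U_k=K'_{k+c}$, where $c\in\mathbb N$ and $8^{-c}\le\eta^2$. ∎

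### 3.2 Construction of exact tests

A *scheme* is an r.e. set $V$ of triples $(J,n,\sigma)$, where $J$ is a box, $n\ge1$, and $\sigma\in\Omega^*$. It assigns to each $Q$ the open sets
$$V_n^Q=\bigcup\{[\sigma]\mid(J,n,\sigma)\in V\text{ for some }J\ni Q\}.$$

**Lemma 7.** *Let $V$ be a scheme, and let $u_n\colon\mathbb P(\Omega)\to\mathbb R$ be uniformly upper semicomputable. Call $Q$ admissible if it is nondegenerate and*
$$u_n(Q)=\lambda_Q(V_n^Q)\le2^{-n-3}\quad\text{for all }n.$$
*There is a test $(D_n)$ with the following properties for every admissible $Q$: it is exact at $Q$, and $D_n$ contains each element of $V_n^Q$ that fits $Q$.*

*Proof.* Fix a standard enumeration $W^0,W^1,\dots$ of all schemes.

*Step 1: running a scheme on the estimates.* Let $X_{i,n,s}$ be the set of $\alpha$ for which some triple $(J,n,\sigma)$, enumerated into $W^i$ within $s$ steps, satisfies $J_s(\alpha)\subset J$ and $\alpha\in[\sigma]$. These are uniformly computable clopen sets. Define
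$$D_{i,n}=\bigcup_{s\ge n}X_{i,n,s},\qquad B^Q_{i,n}=\bigcup_{s\ge n}(X_{i,n,s}\setminus G_s^Q).$$
Thus $B^Q_{i,n}$ is the part enumerated on the basis of a wrong estimate. By (2), its $\lambda_Q$-measure is at most $2^{-n-5}$. By the definitions,
$$B^Q_{i,n}\subset D_{i,n}\subset(W^i)^Q_n\cup B^Q_{i,n}.$$

If $\alpha$ fits $Q$, then $J_s(\alpha)$ is eventually inside any given box containing $Q$. So $D_{i,n}$ contains every element of $(W^i)_n^Q$ that fits $Q$. It follows that
$$\lambda_Q(D_{i,n})=\lambda_Q\bigl((W^i)^Q_n\cup B^Q_{i,n}\bigr).\tag{3}$$

*Step 2: padding that allows for the errors.* Let $L(\sigma)$ be the set of $\alpha$ such that $\alpha{\restriction}|\sigma|$ is lexicographically at most $\sigma$. These sets are initial segments of $\Omega^\infty$, so they form a chain under inclusion.

Say that $(i,n,\sigma)$ is *approved at $Q$* if there are $m\ge n$ and a clopen set $E\supset L(\sigma)$ such that
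$$X_{i,n,s}\setminus E\subset G_s^Q\quad\text{for }n\le s\le m,\tag{4}$$
$$u_n(Q)+\lambda_Q(E)-\lambda_Q(V_n^Q\cap E)+2^{-m}<2^{-n-1}.\tag{5}$$
Condition (4) says that $Q$ lies in each box of a computable finite list. The left side of (5) is upper semicomputable in $Q$. Hence approval is an effectively open condition on $Q$, uniformly in $(i,n,\sigma)$.

For admissible $Q$, approval is equivalent to
$$\lambda_Q\bigl(V_n^Q\cup B^Q_{i,n}\cup L(\sigma)\bigr)<2^{-n-1}.\tag{6}$$
Indeed, the first three terms of (5) then sum to $\lambda_Q(V_n^Q\cup E)$. Conditions (2) and (4) give $\lambda_Q(B^Q_{i,n}\setminus E)\le2^{-m}$, so approval implies (6). Conversely, given (6), take $m$ large and
$$E=L(\sigma)\cup\bigcup_{s=n}^m(X_{i,n,s}\setminus G_s^Q).$$

*Step 3: the fixed point.* By Step 2 there is a computable function $\pi$ such that, for all $i$, $n$, and $Q\in\mathbb P(\Omega)$,
$$(W^{\pi(i)})_n^Q=V_n^Q\cup\bigcup\{L(\sigma)\mid(i,n,\sigma)\text{ is approved at }Q\}.$$
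The recursion theorem provides $i$ with $W^i=W^{\pi(i)}$. Put $D_n=D_{i,n}$. By Step 1, $D_n$ contains each element of $V_n^Q$ that fits $Q$.

Fix an admissible $Q$ and an index $n$. Write $c=2^{-n-1}$ and $H=V_n^Q\cup B^Q_{i,n}$, so that $\lambda_Q(H)<c$. By (3) and (6),
$$\lambda_Q(D_n)=\lambda_Q(H\cup L),\quad\text{where }L=\bigcup\{L(\sigma)\mid\lambda_Q(H\cup L(\sigma))<c\}.$$
This measure is at most $c$, because the sets $L(\sigma)$ form a countable chain.

For the reverse inequality, let $q=\max_aQ(a)<1$. Start from $\lambda_Q(H)$ and list the values $\lambda_Q(H\cup L(\sigma))$ as $\sigma$ runs through $\Omega^m$ in lexicographic order. They rise to $1$ in steps of at most $q^m$. The last value below $c$ is thus at least $c-q^m$, and it is at most $\lambda_Q(H\cup L)$. Letting $m\to\infty$ gives $\lambda_Q(D_n)=c$. ∎

**Corollary 8.** *Let $(U_k)$ be a computable sequence of clopen sets. There is a test that is failed by every sequence captured by $(U_k)$, and is exact at every nondegenerate $Q$ for which $(U_k)$ is a $Q$-cover.*

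*Proof.* Apply Lemma 7 with $V_n^Q=V_n=\bigcup_{k\ge n+4}U_k$, independently of $Q$, and with
$$u_n(Q)=\inf_{m\ge n+4}\Bigl(\lambda_Q\Bigl(\bigcup_{k=n+4}^mU_k\Bigr)+2^{-m}\Bigr).$$
Each $Q$ in the statement is admissible, and $V_n\setminus D_n$ is $\lambda_Q$-null. The required test is $(V_n\cup D_n)$. ∎

We can now prove the theorem.

*Proof of Theorem 5.* A degenerate $P$ is computable, so we may assume that $P$ is nondegenerate. The implications (i) ⇒ (ii) ⇒ (iii) are immediate.

Assume (iii). By Lemma 6 and Corollary 8, $\alpha$ fits $P$. Let $(T_n)$ be a Schnorr $P$-test relative to $P$. Uniformly in $n$, one oracle procedure accepts the strings of a generating set for $T_{n+3}$, and another accepts the rationals greater than $\lambda_P(T_{n+3})$.

Put $(J,n,\sigma)$ into $V$ when the first procedure, run on $J$, accepts $\sigma$. Let $u_n(Q)$ be the infimum of $1$ and all nonnegative rationals accepted by the second procedure on some box containing $Q$. Then $V_n^P=T_{n+3}$ and $u_n(P)=\lambda_P(T_{n+3})$, so $P$ is admissible.

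The test $(D_n)$ of Lemma 7 is exact at $P$, so $\alpha\notin D_n$ for some $n$. Since $\alpha$ fits $P$, we obtain $\alpha\notin T_{n+3}$. This proves (i). ∎

### 3.3 The law of large numbers and closure properties

Let $N_a(\sigma)$ count the occurrences of $a$ in $\sigma$.

**Corollary 9.** *Let $P\in\mathbb P(\Omega)$ be arbitrary, and let $\alpha$ be Schnorr $P$-random.*

*(i) For all large $k$ and all $a\in\Omega$,*
$$\left|\frac{N_a(\alpha{\restriction}k)}k-P(a)\right|<2\sqrt{\frac{\ln k}k}.$$
*In particular, $\alpha$ computes $A_P$.*

*(ii) Applying a random variable to each symbol of $\alpha$ gives a sequence that is Schnorr random for the image probability space. For a computable injection $f$, the sequence $\alpha(f(1))\alpha(f(2))\cdots$ is Schnorr $P$-random. If $P(B)>0$, deleting the symbols outside $B$ gives a sequence that is Schnorr random for the conditional probability space $P_B$.*

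*Proof.* (i) For $k\ge2$, compute a rational $\rho_k$ between $\sqrt{\ln k/k}$ and twice this number. Consider the event that the frequency vector of the first $k$ symbols is at distance at least $\rho_k$ from $P$. It is a $P$-computable clopen set, and by Hoeffding's inequality it has measure at most $2\#\Omega/k^2$.

Fix $c$ with $2^c\ge2\#\Omega$. The unions of these events over $2^{j+c}\le k<2^{j+c+1}$, for $j\ge1$, form a $P$-computable $P$-cover. By Theorem 5 and Lemma 4, it does not capture $\alpha$. This proves the bound. Hence $\alpha$ computes arbitrarily small boxes containing $P$, and so computes $A_P$.

(ii) Each operation is a computable map defined $\lambda_P$-almost everywhere, and it sends $\lambda_P$ to the stated Bernoulli measure. It is defined at $\alpha$; for deletion, this follows from (i). Given a Schnorr test on the outputs, enumerate at level $n$ the input strings that produce an extension of a generating string of its $n$th level. This preserves the measure of each level, and so yields a Schnorr $P$-test, which $\alpha$ passes. ∎

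For each $\varepsilon>0$ and all large $n$, part (i) bounds the error by $1/n$ whenever $k\ge n^{2+\varepsilon}$. This is the effective law of [12, Section 9] and [13], without the hypothesis that $P$ is computable.

The characterizations of independence in [12, Sections 6 and 7] use only the closure properties in (ii), the existence of random sequences, and the fact that a random sequence determines $P$. They therefore hold for Schnorr $P$-randomness as well.

## 4 Locally similar tests and uniform Schnorr randomness

Theorem 5 guarantees exactness only at $P$. We now determine when one can require exactness on a neighborhood of $P$.

Following Rute [11, Definition 4.1], a *uniform Schnorr integral test* is a lower semicomputable function $t(\mu,\alpha)\in[0,\infty]$ such that $\int t(\mu,\alpha)\,d\mu(\alpha)$ is a finite, computable function of the finite Borel measure $\mu$. A sequence $\alpha$ is *uniformly Schnorr $\lambda_P$-random* if $t(\lambda_P,\alpha)<\infty$ for every such $t$.

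**Theorem 10.** *For nondegenerate $P$, the following are equivalent.*

*(i) $\alpha$ is uniformly Schnorr $\lambda_P$-random.*

*(ii) No computable $P$-cover captures $\alpha$.*

*(iii) $\alpha$ passes every test that is locally similar at $P$.*

*Proof.* (i) ⇒ (ii). Given a computable $P$-cover $(U_k)$, let $\psi(x)=\max\{0,\min\{1,2-x\}\}$ and
$$t(\mu,\beta)=\sum_k\psi\bigl(2^k\mu(U_k)\bigr)\mathbf 1_{U_k}(\beta).$$
The integral of the $k$th term is computable and at most $2^{-k+1}$ for every $\mu$. So $t$ is a uniform Schnorr integral test. The value $t(\lambda_P,\alpha)$ counts the $k$ with $\alpha\in U_k$.

(ii) ⇒ (iii) is Lemma 4(ii).

(iii) ⇒ (i). All points of $\mathbb P(\Omega)$ near $P$ are nondegenerate, so Lemma 6 and Corollary 8 show that $\alpha$ fits $P$. Given a uniform Schnorr integral test $t$, write $t(\lambda_Q,\beta)=\sup_jt_j(Q,\beta)$, where the $t_j\ge0$ are uniformly computable and nondecreasing in $j$.

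The integrals $\int(t-t_j)\,d\lambda_Q$ are computable in $Q$ and decrease to zero. By Dini's theorem, we can compute an increasing sequence $j(k)$ such that the integral for $j(k)$ is at most $4^{-k}$ for all $Q$. Put $d_k=t_{j(k+1)}-t_{j(k)}$. Then
$$t(\lambda_Q,\beta)=t_{j(1)}(Q,\beta)+\sum_kd_k(Q,\beta),\qquad\int d_k\,d\lambda_Q\le4^{-k}.$$

Compute $s(k)\ge k$ such that moving $Q$ by less than $2^{-s(k)+3}$ changes $d_k$ by at most $2^{-k}$. Compute also a rational-valued function $\tilde d_k(\beta)$, depending on a finite prefix, that is within $2^{-k}$ of $d_k(\phi_{s(k)}(\beta),\beta)$. Thus
$$|\tilde d_k(\beta)-d_k(Q,\beta)|\le2\cdot2^{-k}\quad\text{for }\beta\in G^Q_{s(k)}.\tag{7}$$

Let $U_k=\{\tilde d_k>4\cdot2^{-k}\}$. Markov's inequality, (2), and (7) give $\lambda_Q(U_k)\le2^{-k-1}+2^{-k-6}$ for every $Q$. By Corollary 8 and (iii), $(U_k)$ does not capture $\alpha$. Since $\alpha$ fits $P$, (7) gives $d_k(P,\alpha)\le6\cdot2^{-k}$ for large $k$. Hence $t(\lambda_P,\alpha)<\infty$. ∎

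**Theorem 11.** *Let $P$ be nondegenerate. Every Schnorr $P$-random sequence is uniformly Schnorr $\lambda_P$-random. The converse holds if and only if $P$ is hyperimmune-free.*

Thus, when $\#\Omega\ge2$, the blind notion is strictly stronger than the uniform one for almost every $P$. This cannot happen for Martin-Löf randomness, where uniform randomness always implies blind randomness [1].

The counterexample is built with a lemma that we shall use again in Section 5. Let $\Gamma$ be either the empty oracle or $A_P$. Call a closed set $F$ *$\Gamma$-tame* if there is a $\Gamma$-computable function $h$ with the following property: for every $K$, some set $E\supset F$, determined by the first $h(K)$ symbols, satisfies $\lambda_P(E\setminus F)\le2^{-K}$.

Clopen sets are tame, and so are finite intersections of tame sets. If $(U_k)$ is a $\Gamma$-computable $P$-cover, the complement of $\bigcup_{k\ge k_0}U_k$ is tame: take $E$ to be the complement of $\bigcup_{k_0\le k\le K}U_k$.

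**Lemma 12.** *Let $Z$ be closed, and let $F_0$ be $\Gamma$-tame with $\lambda_P(F_0\cap Z)>0$. Let $Y_1,Y_2,\dots$ be open. Suppose that, for every $\Gamma$-tame $F\subset F_0$ with $\lambda_P(F\cap Z)>0$,*
$$\lambda_P(F\cap Z\cap Y_m)>0\quad\text{for infinitely many }m.$$
*Then some $\alpha\in F_0\cap Z$ is captured by $(Y_m)$ and by no $\Gamma$-computable $P$-cover.*

*Proof.* List the countably many $\Gamma$-computable $P$-covers. Suppose that $F_{i-1}$ is tame and meets $Z$ in positive measure. Choose $m\ge i$ and $[\sigma]\subset Y_m$ with $\lambda_P(F_{i-1}\cap Z\cap[\sigma])>0$.

Obtain $F_i$ from $F_{i-1}\cap[\sigma]$ by removing a tail of the $i$th cover, small enough that $F_i\cap Z$ still has positive measure. By compactness, $Z\cap\bigcap_iF_i$ is nonempty, and any of its elements will do. ∎

*Proof of Theorem 11.* A test locally similar at $P$ is a Schnorr $P$-test, so the first assertion follows from Theorem 10.

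Suppose that $P$ is hyperimmune-free and $\alpha$ is uniformly Schnorr $\lambda_P$-random. By Theorem 10 and Lemma 6, $\alpha$ fits $P$. Let $(U_k)$ be a $P$-computable $P$-cover.

Using $A_P$, find $s(k)\ge k$ such that the computation of $U_{k+1}$ takes at most $s(k)$ steps, and each of its queries $(a,r)$ with $r\ne P(a)$ satisfies $|r-P(a)|>2^{-s(k)+4}$. Since $P$ is hyperimmune-free, we may enlarge $s$ to a computable function.

Let $U'_k$ consist of those $\beta$ for which this computation, run on $J_{s(k)}(\beta)$ for $s(k)$ steps, outputs a clopen set containing $\beta$. The sets $U'_k$ and $U_{k+1}$ agree on $G^P_{s(k)}$. By (2), $(U'_k)$ is a computable $P$-cover, so it does not capture $\alpha$. As $\alpha$ fits $P$, neither does $(U_k)$. By Lemma 4, $\alpha$ is Schnorr $P$-random.

Now suppose that $P$ is hyperimmune. Choose a $P$-computable $f$ that exceeds each computable function infinitely often. Choose $a\in\Omega$ and $r\ge1$ with $0<P(a)^r\le1/2$. Let $Y_m$ be the event that the $rm$ symbols following position $f(m)$ all equal $a$. Then $(Y_m)$ is a $P$-computable $P$-cover.

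We apply Lemma 12 with the empty oracle and $Z=F_0=\Omega^\infty$. Let $F$ be tame via $h$ and have positive measure. Choose a computable function $K$ with $2^{-K(m)}<\lambda_P(F)P(a)^{rm}$. For infinitely many $m$ we have $f(m)\ge h(K(m))$. For these $m$, the set $E$ associated with $K(m)$ is independent of $Y_m$, and therefore
$$\lambda_P(F\cap Y_m)\ge\lambda_P(E)P(a)^{rm}-2^{-K(m)}>0.$$
The resulting $\alpha$ is uniformly Schnorr $\lambda_P$-random by Theorem 10. It is captured by $(Y_m)$, so it is not Schnorr $P$-random, by Lemma 4 and Theorem 5. ∎

## 5 Selection by computable selection functions

A selection function $f\colon\Omega^*\to\{\mathrm{YES},\mathrm{NO}\}$ selects $\alpha(n+1)$ when $f(\alpha{\restriction}n)=\mathrm{YES}$. Tadaki proves that an infinite sequence computably selected from an ensemble is again an ensemble [12, Section 5.4].

For the fair coin, Wang [14] showed that Schnorr randomness lacks this property. Relativizing his result would give a selection function with oracle $P$. The following example needs no oracle.

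**Theorem 13.** *Let $P\in\mathbb P(\Omega)$ and $0<P(a)<1$. There are a total computable selection function and a Schnorr $P$-random sequence from which it selects the infinite sequence $aaa\cdots$.*

*Proof.* Write $p=P(a)$, and fix $e_0\ge1$ with $\sum_{e\ge e_0}p^e\le1/2$.

The selection function performs stage $s$ after reading $\beta{\restriction}8^s$. It looks for the least index $e$, with $e_0\le e\le s$ and not activated before, such that the $e$th oracle machine on input $e$, run on $J_s(\beta)$, halts within $s$ steps. If there is one, it *activates* $e$.

The *window* of $e$ then consists of the positions $8^s+1,\dots,8^s+e+1$, all of which precede position $8^{s+1}$. The last position of the window is selected exactly when the first $e$ positions carry $a$. Nothing else is selected. This defines a total computable selection function.

Say that $e$ *misses* if its window yields a selected symbol different from $a$. Activation at stage $s$ is independent of the contents of the new window, and each index is activated at most once. Summing over the indices gives the following bound.

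> (∗) Conditional on any prefix of positive probability and length at most $8^s$, the probability that an index activated at a stage $\ge s$ misses is at most $\sum_{e\ge e_0}p^e\le1/2$.

Let $Z$ be the closed set of sequences with no miss. Let $Y_e$ be the open set of sequences on which $e$ is activated and its whole window carries $a$. Take $\Gamma=A_P$ and the tame set $F_0=\bigcap_{s\ge1}G_s^P$. By (2) and (∗), $\lambda_P(F_0\cap Z)\ge\frac12-\frac1{64}>0$.

Let $H$ be the halting set relative to $P$, and let $\theta(e)$ be the running time for $e\in H$. On every sequence in $F_0$, each $e\in H$ with $e\ge e_0$ is activated at some stage $s\ge\theta(e)$. Indeed, all answers given by the boxes are correct, the computation is reproduced at every large stage, and smaller indices take precedence only finitely often.

To check the hypothesis of Lemma 12, let $F\subset F_0$ be tame via $h$, with $\delta=\lambda_P(F\cap Z)>0$. Choose a computable $K$ with $2^{-K(e)}<\delta p^{e+1}/2$. Since $H$ is not $P$-computable, infinitely many $e\in H$ with $e\ge e_0$ satisfy $\theta(e)\ge h(K(e))$. Fix such an $e$, and let $E$ be the set associated with $K(e)$.

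For $s\ge\theta(e)$, let $E_s$ consist of the sequences in $E$ on which $e$ is activated at stage $s$ and no earlier window has a miss. Each $E_s$ is determined by the first $8^s$ symbols. These sets are disjoint and cover $F\cap Z$.

Conditional on $E_s$, the window of $e$ is filled with $a$ with probability $p^{e+1}$. By (∗), there is then no later miss with probability at least $1/2$. Hence
$$\lambda_P(E\cap Z\cap Y_e)\ge\delta p^{e+1}/2>\lambda_P(E\setminus F),$$
so $\lambda_P(F\cap Z\cap Y_e)>0$.

Lemmas 12 and 4 now give a Schnorr $P$-random $\alpha\in Z$ that lies in infinitely many $Y_e$. Infinitely many symbols are selected from $\alpha$, and all of them equal $a$. ∎

## 6 Kurtz $P$-randomness

The oracle for $P$ is always redundant for Martin-Löf randomness and, by Theorem 5, for Schnorr randomness. For Kurtz randomness it is redundant only in the trivial case.

**Theorem 14.** *Let $P\in\mathbb P(\Omega)$. Every Kurtz $P$-random sequence is Kurtz $P$-random relative to $P$ if and only if $P$ is computable.*

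*Proof.* Sufficiency is clear. Suppose that the two notions agree and that $P$ is noncomputable. Let $S$ be its support and fix $a\in S$. Then $0<P(a)<1$.

Let $N$ be any nonempty $\lambda_P$-null set that is effectively closed relative to $P$. By assumption, $N$ is covered by the countably many effectively closed null sets. The Baire category theorem, applied in $N$, gives a string $\sigma$ and an effectively closed set $C$ with
$$\emptyset\ne N\cap[\sigma]\subset C,\qquad\lambda_P(C)=0.\tag{8}$$
We choose $N$ so that (8) is impossible.

*Case 1: $P$ is hyperimmune.* This is a version of Kurtz's argument for weakly generic sequences [7]. Take a strictly increasing $P$-computable $f$ with no computable bound, and put
$$N=\{\beta\in S^\infty\mid\beta(f(k))=a\text{ for all }k\}.$$
Let $\sigma$ and $C$ satisfy (8). Since $C$ is closed and null, every $\rho\in S^*$ has an extension $\tau\in S^*$ with $[\tau]\cap C=\emptyset$, and one can be found effectively. Hence there is an increasing computable $g$ such that every $\rho\in S^n$ has such an extension of length $g(n)$.

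Some $k$ satisfies $f(k)\ge|\sigma|$ and $f(k+1)>g(f(k))$, since otherwise iterating $g$ would give a computable bound for $f$. Take $\beta\in N\cap[\sigma]$ and extend $\beta{\restriction}f(k)$ to $\tau$ as above. Then $\tau aaa\cdots$ lies in $N\cap[\sigma]$ but not in $C$, a contradiction.

*Case 2: $P$ is hyperimmune-free.* Fix $s_0\ge1$ with $2^{-s_0}\le1-P(a)$. Divide the positions into consecutive blocks $I_s$ of length $8^s$, for $s\ge s_0$. Let $N$ consist of the $\beta\in S^\infty$ whose frequency vector on $I_s$ is at distance at least $2^{-s}$ from $P$, for every $s\ge s_0$.

This set is effectively closed relative to $P$, is null by (1), and contains $aaa\cdots$. Let $\sigma$ and $C$ satisfy (8). We claim that
$$\lambda_Q(C)>0\quad\text{for every }Q\ne P\text{ with support }S.\tag{9}$$

Choose $s_1\ge s_0$ so large that $2^{-s_1+1}\le\|Q-P\|$ and the blocks before $I_{s_1}$ have total length at least $|\sigma|$. Let $\rho$ be the restriction to those blocks of an element of $N\cap[\sigma]$. For $s\ge s_1$, a frequency vector within $2^{-s}$ of $Q$ is at distance at least $2^{-s}$ from $P$. By (1) and the independence of the blocks,
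$$\lambda_Q(C)\ge\lambda_Q(N\cap[\rho])\ge\lambda_Q([\rho])\prod_{s\ge s_1}(1-2^{-s})>0.$$
This proves (9).

Write $C$ as the intersection of a decreasing computable sequence of clopen sets $C[m]$. There is a $P$-computable $g$ with $\lambda_P(C[g(k)])\le2^{-k}$, and we may enlarge $g$ to a computable function.

Fix a rational $\delta$ with $0<\delta\le\min_{b\in S}P(b)$. Let $\Delta$ be the rational polytope of all $Q$ with support $S$ and $Q(b)\ge\delta$ for $b\in S$. By (9),
$$\{Q\in\Delta\mid\lambda_Q(C[g(k)])\le2^{-k}\text{ for all }k\}=\{P\}.$$
The left side is effectively closed. Hence $P$ is computable, a contradiction. ∎

## 7 Trials that are not identically distributed

Tadaki's reservation about Schnorr tests is justified once the trials may have slightly different distributions. The example below is similar in spirit to Hoyrup's triviality result for uniform sequential tests, reported in [11, Section 11.3].

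**Theorem 15.** *Let $P$ be nondegenerate with support $S$, and let $0<\varepsilon<1$. There is a product probability measure $\mu$ with*
$$(1-\varepsilon)\lambda_P\le\mu\le(1+\varepsilon)\lambda_P$$
*such that every effectively open set whose $\mu$-measure is computable and less than $1$ is disjoint from $S^\infty$.*

Thus every sequence in $S^\infty$, including the constant ones, passes every blind Schnorr test for $\mu$. By the displayed bounds, the blind Martin-Löf random sequences for $\mu$ are still exactly the ensembles for $P$.

*Proof.* Choose $\delta_n\in(0,1)$ with $\prod_n(1-\delta_n)\ge1-\varepsilon$ and $\prod_n(1+\delta_n)\le1+\varepsilon$. Put
$$\Pi_n=\{Q\in\mathbb P(S)\mid|Q(b)-P(b)|\le\delta_nP(b)\text{ for all }b\in S\}.$$
This is a compact convex neighborhood of $P$ in $\mathbb P(S)$. Each $x=(x_n)$ in the compact space $\Pi=\prod_n\Pi_n$ defines a product measure $\mu_x$ satisfying the required bounds.

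For each Borel set $U$, we have $|\mu_x(U)-\mu_y(U)|\le\sum_n\|x_n-y_n\|_1$. The $n$th term is at most $2\delta_n$, so $x\mapsto\mu_x(U)$ is continuous.

Let $U$ be an open set meeting $S^\infty$, and let $c<1$. We claim that the closed set $\{x\mid\mu_x(U)=c\}$ is nowhere dense in $\Pi$. Otherwise it contains a nonempty basic open set that restricts only the first $m$ coordinates. Enlarge $m$ so that $[\sigma]\subset U$ for some $\sigma\in S^m$, and fix $x_n=P$ for $n>m$.

Then $\mu_x(U)$ is a polynomial in $(x_1,\dots,x_m)$ that equals $c$ on a nonempty open subset of $\mathbb P(S)^m$. It therefore equals $c$ on all of $\mathbb P(S)^m$. But it equals $1$ when each $x_j$ is concentrated on $\sigma(j)$. This contradiction proves the claim.

There are only countably many effectively open sets and computable reals. The Baire category theorem therefore provides the required $x$. ∎

## 8 Concluding remarks

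The noncomputability of $P$ is no obstacle to Schnorr $P$-randomness. Identically distributed trials let a blind test recover $P$ and correct its own level exactly, so the effective law of large numbers and the characterizations of independence in [12, Sections 6 and 7] survive.

What separates this notion from Tadaki's ensembles, for every nondegenerate $P$, is selection. If closure under computable selection functions is required of a sequence of outcomes, Theorem 13 supplies a mathematical reason to reject Schnorr $P$-randomness. We make no claim about the generalization of van Lambalgen's theorem in [12, Section 8], whose Schnorr version fails already for the fair coin [15].

Theorems 5, 10, and 11 give a partial answer to Rute's question. For nondegenerate Bernoulli measures, two natural definitions of a blind Schnorr test recover the two known relativizations, and they agree exactly on the hyperimmune-free degrees. Blind conditions stated in terms of martingales or complexity behave differently; see [6, 10].
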